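\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hH}{\widehat H}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{The optimal matrix-vector complexity of composite nonconvex regularization: exact multipliers and the exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many products with $W$ and $W^\top$ are needed to find an $\eps$-KKT point of $f(u)+g(Wu)$. Here $\nabla f$ is $L$-Lipschitz, $g$ is a known nonconvex penalty, $W$ has full row rank and condition number $\kappa$, and the initial optimality gap is at most $\Delta\ge\eps^2/L$. For convex $g$ the answer is known to be essentially linear in $\kappa$. For the class of coordinatewise penalties, which contains the $\ell_0$-$\ell_2$, $\ell_p$, SCAD, MCP and capped $\ell_1$ penalties, we prove that the dimension-free worst-case answer for large $\kappa$ is $\Theta(\kappa^{3/2}L\Delta/\eps^2)$, apart from a start-up cost of $\kappa$ times a logarithm. The upper bound is attained by an augmented Lagrangian method with exact multipliers, and it needs neither continuity nor weak convexity of $g$. The lower bound holds for all randomized algorithms, already for capped $\ell_1$ denoising. If $g$ may couple coordinates, even only in pairs, the optimal exponent of $\kappa$ is $2$. For arbitrary $W$, a variant of the method needs $O(\eps^{-3})$ products when $g$ is coordinatewise and $f$ and $g$ are bounded below.
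\end{abstract}

{\bf Keywords.} Augmented Lagrangian method, exact multipliers, composite $\ell_0$-$\ell_2$ regularization, oracle complexity, lower bounds.

\medskip
{\bf AMS subject classifications.} 65F22, 65K05, 90C26, 90C60.

\section{Introduction}\label{sec:1}
In many inverse problems the unknown becomes sparse only after a linear transform, such as a difference operator. This leads to the model
\begin{equation}\label{model}
\min_{u\in\R^n}\ F(u):=f(u)+g(Wu),
\end{equation}
where $f$ is a smooth fidelity term and $W\in\R^{m\times n}$. Convex penalties shrink large coefficients, so $g$ is often chosen nonconvex. A basic example is the $\ell_0$-$\ell_2$ penalty
\begin{equation}\label{l0l2}
g(y)=\lambda\|y\|_0+\frac\beta2\|y\|^2 .
\end{equation}
Others are the $\ell_p$ penalty, SCAD \cite{FL01}, MCP \cite{Z10a} and the capped $\ell_1$ penalty \cite{Z10b}. All of these are \emph{coordinatewise}, meaning that $g(y)=\sum_ig_i(y_i)$. The composition $g(Wu)$ is not separable, and its proximal map is in general unavailable.

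The usual remedy is to split off $y=Wu$. For surjective $W$, the convergence of the resulting ADMM is studied in \cite{LP15,BN20}, and recent methods for composite cardinality models include \cite{BTW26,ZXQ26}. For \eqref{l0l2} with a least-squares term, Ren and Xiao \cite{RX26} replace dual ascent by the multiplier that solves the stationarity equation in the least-squares sense, a device going back to Fletcher \cite{F70}. When $W$ has full row rank and the iterates are bounded, they prove linear convergence to a KKT point. For general $W$ they prove subsequential convergence under a further assumption on the iterates. Their iterations solve linear systems, and their constants are not explicit. In large problems one can often afford only products with $W$ and $W^\top$, and the condition number $\kappa$ of $W$ is large: for $k$th differences of $n$ samples it grows like $n^k$. The cost of nonseparability is then the number of such products, as a function of $\kappa$.

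For convex $g$ this cost is understood. Liu, Lin and Xu \cite{LLX25} and Zhu, Chen, Zhang and Wen \cite{ZCZW23}, following Sun and Hong \cite{SH19}, show that it is $\kappa L\Delta/\eps^2$ up to logarithms for linear-span methods. Here $L$ is the Lipschitz constant of $\nabla f$, $\Delta$ is the initial gap and $\eps$ is the tolerance. For nonconvex $g$, the ADMM analyses known to us give $O(\eps^{-2})$ iterations with constants at least quadratic in $\kappa$; see \cite{JLMZ19} and the comparison in \cite[Section 1.4]{LLX25}. We know of no lower bound beyond the convex one. Without a rank condition, $O(\eps^{-3})$ bounds are known when the nonsmooth term is convex \cite{KMM19}, or Lipschitz and weakly convex \cite{BW21}. Neither case includes \eqref{l0l2}.

In this paper we determine the cost for nonconvex $g$. Let $W$ have full row rank, let $\kappa$ exceed an absolute constant, and let $\eps^2\le L\Delta$. We count products with $W$ and $W^\top$, regard $g$ as known, and take the worst case over all dimensions. Apart from one initial linear solve, the optimal counts are as follows.
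\begin{center}
\begin{tabular}{|l|l|l|}\hline
class of penalties & number of products & source\\ \hline
convex & $\kappa L\Delta/\eps^2$, up to logarithms & \cite{LLX25,ZCZW23}\\
coordinatewise & $\Theta(\kappa^{3/2}L\Delta/\eps^2)$ & Theorems \ref{thm:upper} and \ref{thm:lower}\\
sums over pairs, or arbitrary & $\Theta(\kappa^{2}L\Delta/\eps^2)$ & Theorems \ref{thm:upper} and \ref{thm:lower}\\ \hline
\end{tabular}
\end{center}
Thus the quadratic dependence on $\kappa$ can be beaten for every penalty listed above. No analysis that is valid for arbitrary $g$ can do so, and no algorithm reaches the convex rate on the coordinatewise class. The lower bounds hold for all randomized algorithms, and the first of them holds already for capped $\ell_1$ denoising (Corollary \ref{cor:capped}). We do not claim it for the single penalty \eqref{l0l2}. For arbitrary $W$ and coordinatewise $g$, with $f$ and $g$ bounded below, we obtain $O(\eps^{-3})$ products (Theorem \ref{thm:general}).

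The algorithm rests on a scalar construction. We replace the slope of each Moreau envelope by its running maximum to the right of the current point, and by its running minimum to the left. The result is a smooth convex majorant, and each of its slopes is a true subgradient of the penalty at a controlled location. For every unit of $L\Delta/\eps^2$, the method then solves about $\kappa$ convex problems with about $\sqrt\kappa$ products each.

Several ingredients are borrowed. Convex majorization of penalties is classical \cite{ZL08,Z10b}, and the convex problems are solved by the method of Kim and Fessler \cite{KF21}. A rate of the same form as that of our inner loop appears in \cite{CMO23} for smooth functions, where an average of nearby gradients is made small. Chain constructions for lower bounds go back to \cite{CDHS20,SH19} in the nonconvex setting. To hide a chain in Gaussian noise we follow the conditioning and likelihood-ratio approach of Simchowitz, El Alaoui and Recht \cite{SER18}.

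We write $\|\cdot\|$ for the Euclidean and spectral norms, $W^\dagger$ for the pseudoinverse, $t_+=\max\{t,0\}$, and $\be_1$ for the first unit vector. The symbol $\partial$ denotes the limiting subdifferential \cite{RW98}, except in Section \ref{sec:4}. A \emph{product} is one multiplication of a vector by $W$ or $W^\top$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Section \ref{sec:2} describes the algorithms and Section \ref{sec:3} bounds their cost. Section \ref{sec:4} proves the lower bounds, and Section \ref{sec:5} lists what remains open.

\section{Augmented Lagrangian method with exact multipliers and convex majorants}\label{sec:2}
Throughout, $\nabla f$ is $L$-Lipschitz, $g:\R^m\to(-\infty,+\infty]$ is proper and lower semicontinuous, $\|W\|\le s$, $F(u^0)<\infty$, and $0<\eps^2\le L\Delta$. The function $f$ need not be convex.

\begin{definition}
A triple $(u,y,z)$ is an \emph{$(\eps,\delta)$-KKT point} of \eqref{model} if
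\[
z\in\partial g(y),\qquad \|\nabla f(u)+W^\top z\|\le\eps,\qquad \|Wu-y\|\le\delta .
\]
It is \emph{$\rho$-strong} if, in addition, $y$ minimizes $g+\frac\rho2\|\cdot-y-z/\rho\|^2$.
\end{definition}

The last condition implies $z\in\partial g(y)$. It matters for \eqref{l0l2}, where every stationary point of $f+\frac\beta2\|W\cdot\|^2$ gives a KKT point whatever $\lambda$ is. A $\rho$-strong point must pass the hard thresholding test
\[
y_i\ne0\ \Rightarrow\ z_i=\beta y_i,\ \ |y_i|\ge\sqrt{2\lambda/(\rho+\beta)};\qquad
y_i=0\ \Rightarrow\ |z_i|\le\sqrt{2\lambda(\rho+\beta)} .
\]
Our algorithms return strong points, while our lower bounds hold for ordinary KKT points.

The augmented Lagrangian of the split problem is
\[
\cL(u,y,z)=f(u)+g(y)+\langle z,Wu-y\rangle+\frac\rho2\|Wu-y\|^2 .
\]
We always choose $\rho$ so that
\begin{equation}\label{growth}
g+\frac{\rho'}2\|\cdot\|^2\ \text{ is bounded below for some }\rho'<\rho .
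\end{equation}
For a fixed multiplier $\bar z$, put
\begin{equation}\label{env}
H(t)=\min_y\Big\{g(y)+\langle\bar z,t-y\rangle+\frac\rho2\|t-y\|^2\Big\},\qquad
E(u,\bar z)=f(u)+H(Wu),
\end{equation}
so that $E(u,\bar z)=\min_y\cL(u,y,\bar z)$. Let $Y(t)$ be the set of minimizers in \eqref{env}, and let $Z(t)=\{\bar z+\rho(t-y):y\in Y(t)\}$.

If $g$ is coordinatewise, then $H$, $Y$ and $Z$ split into scalar objects $H_i$, $Y_i$ and $Z_i$. Given a center $c\in\R^m$, choose $z_i^c\in Z_i(c_i)$ and define
\begin{equation}\label{maj}
\omega_i(r)=\begin{cases}
\max\big(\{z_i^c\}\cup\bigcup_{c_i<\tau\le r}Z_i(\tau)\big),& r\ge c_i,\\[1mm]
\min\big(\{z_i^c\}\cup\bigcup_{r\le\tau<c_i}Z_i(\tau)\big),& r\le c_i,
\end{cases}
\qquad
\hH(t)=H(c)+\sum_i\int_{c_i}^{t_i}\omega_i(r)\,dr .
\end{equation}
Lemma \ref{lem:maj} shows that these extrema are attained. Hence $\nabla\hH(t)=\bar z+\rho(\tau-y)$ for some $\tau$ lying coordinatewise between $c$ and $t$, and some $y\in Y(\tau)$. We call $(\tau,y)$ a \emph{witness} for $t$. Algorithm \ref{alg:inner} uses $\hH$ to solve one augmented Lagrangian subproblem. In it, OGM-G is the accelerated gradient method of \cite{KF21}.

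\begin{algorithm}[!ht]
\caption{Subproblem solver for coordinatewise $g$}\label{alg:inner}
\begin{description}
\item[\rm Step 0.] Input $\bar u,\bar z,\rho,\eps_1,\delta_1$. Set $v=\bar u$, $\mu=L+s\eps_1/\delta_1$, and
\[
q(u)=f(\bar u)+\langle\nabla f(\bar u),u-\bar u\rangle+L\|u-\bar u\|^2 .
\]
\item[\rm Step 1.] Form $\hH$ with center $Wv$. Obtain $v^+$ by $\lceil2\sqrt{(2L+\mu+\rho s^2)/\mu}\,\rceil$ steps of OGM-G, started at $v$, on
\[
\phi(u)=q(u)+\hH(Wu)+\frac\mu2\|u-v\|^2 .
\]
\item[\rm Step 2.] If $\|\nabla\phi(v^+)\|+\mu\|v^+-v\|>\eps_1$, replace $v$ by $v^+$ and go to Step 1.
\item[\rm Step 3.] Return $u=v^+$, $z=\nabla\hH(Wu)$, and the vector $y$ of a witness for $Wu$.
\end{description}
\end{algorithm}

If $g$ is not coordinatewise, we use the following \emph{gradient variant}, with $\mu=L+\rho s^2$. At the current $v$, choose $y\in Y(Wv)$, and put $z=\bar z+\rho(Wv-y)$ and $r=\nabla q(v)+W^\top z$. If $\|r\|\le\eps_1$, return $(v,y,z)$. Otherwise replace $v$ by $v-r/(2\mu)$ and repeat.

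\subsection{The method for full-row-rank $W$}
\begin{assumption}\label{ass:A}
$WW^\top\succeq\sigma^2I$ with $\sigma>0$, and $F(u^0)-\inf F\le\Delta$. We put $\kappa=s/\sigma$.
\end{assumption}

The natural feasibility tolerance is now $\delta=\sigma\eps/L$. Indeed, for an $(\eps,\sigma\eps/L)$-KKT point, the vector $\hat u=u-W^\dagger(Wu-y)$ lies within $\eps/L$ of $u$ and satisfies $\operatorname{dist}(0,\partial F(\hat u))\le2\eps$. As in \cite{RX26}, the exact multiplier is
\[
z(u)=-(W^\top)^\dagger\nabla f(u).
\]
We keep the $\ell_2$ term of \eqref{l0l2} inside $g$. Approximating $z(u)$ costs about $\kappa$ products, so Algorithm \ref{alg:outer} does so only once per subproblem.

\begin{algorithm}[!ht]
\caption{Augmented Lagrangian method with exact multipliers for full-row-rank $W$}\label{alg:outer}
\begin{description}
\item[\rm Step 0.] Input $u^0$. Set $\rho=64L/\sigma^2$, $\eps_1=\eps/4$, $\delta_1=\eps_1/(\rho\sigma)$, $\bar z^{-1}=0$ and $k=0$.
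\item[\rm Step 1.] Apply Chebyshev iteration to $WW^\top z=-W\nabla f(u^k)$, starting from $\bar z^{k-1}$, to find $\bar z^k$ with $\|W^\top(\bar z^k-z(u^k))\|\le\eps_1$.
\item[\rm Step 2.] Compute $(u^{k+1},y^{k+1},z^{k+1})$ by Algorithm \ref{alg:inner}, or by its gradient variant, with $\bar u=u^k$ and $\bar z=\bar z^k$.
\item[\rm Step 3.] If $L\|u^{k+1}-u^k\|\le\eps_1$, return this triple. Otherwise increase $k$ by one and go to Step 1.
\end{description}
\end{algorithm}

\subsection{The method for general $W$}\label{sec:2gen}
Without a rank condition we prescribe $\delta>0$ and measure the gap with a penalty.

\begin{assumption}\label{ass:B}
For all $u$ and $y$, $\ f(u)+g(y)+(\Delta/\delta^2)\|Wu-y\|^2\ge F(u^0)-\Delta$.
\end{assumption}

This holds for every $\delta$ if $\Delta\ge F(u^0)-\inf f-\inf g$. For least squares with the penalty \eqref{l0l2}, one may take $\Delta=F(u^0)$. In this setting we run Algorithm \ref{alg:outer} with
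\begin{equation}\label{parB}
\rho=6\Delta/\delta^2,\qquad\eps_1=\eps/4,\qquad\delta_1=\delta/2,\qquad\text{and }\bar z^k=0\text{ in place of Step 1}.
\end{equation}

\section{Complexity analysis}\label{sec:3}
Condition \eqref{growth} holds in both settings. Under Assumption \ref{ass:A} we have $g(y)\ge\inf F-f(W^\dagger y)$, so $\rho'=2L/\sigma^2$ works. Under Assumption \ref{ass:B}, taking $u=u^0$ shows that $\rho'=4\Delta/\delta^2$ works.

\subsection{Solution of subproblems}
\begin{lemma}\label{lem:maj}
Let $g$ be coordinatewise and satisfy \eqref{growth}. Then $\hH$ is convex, $\nabla\hH$ is $\rho$-Lipschitz, $\hH\ge H$, and $\hH(c)=H(c)$. Every $t$ has a witness $(\tau,y)$, and
\[
\nabla\hH(t)=\nabla\hH(\tau)=\bar z+\rho(\tau-y),\qquad\|t-\tau\|\le\|t-c\| .
\]
\end{lemma}

\begin{proof}
It suffices to treat one coordinate, so we drop the index. By \eqref{growth}, the map $Y$ has nonempty values, is locally bounded and has a closed graph \cite[Theorem 1.25]{RW98}. The same is then true of $Z$. The function $H(\tau)-\rho\tau^2/2$ is finite and is an infimum of affine functions, so $H$ is locally Lipschitz. Each element of $Z(\tau)$ is the slope of a quadratic touching $H$ from above at $\tau$. Hence $Z(\tau)=\{H'(\tau)\}$ for almost every $\tau$.

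Adding the optimality inequalities for $y\in Y(\tau)$ and $y'\in Y(\tau')$ gives $(\tau'-\tau)(y'-y)\ge0$. Therefore
\begin{equation}\label{oneside}
z'\le z+\rho(\tau'-\tau)\qquad\text{for }\tau<\tau',\ z\in Z(\tau),\ z'\in Z(\tau').
\end{equation}
We argue to the right of $c$; the left side is symmetric. If the supremum defining $\omega(t)$ exceeds $z^c$, then by \eqref{oneside} a maximizing sequence stays away from $c$. By local boundedness and closedness, the supremum is attained at some $\tau\in(c,t]$. Otherwise it equals $z^c$, and we take $\tau=c$. In both cases $\omega(\tau)=\omega(t)\in Z(\tau)$, which gives the witness.

The function $\omega$ is nondecreasing by construction. Let $c\le t<t'$. The set $Z(t)$ contains an element not exceeding $\omega(t)$, so \eqref{oneside} gives $\omega(t')\le\omega(t)+\rho(t'-t)$. Finally, $\omega\ge H'$ almost everywhere to the right of $c$, and $\omega\le H'$ almost everywhere to the left. Integration gives $\hH\ge H$.
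\end{proof}

\begin{remark}
For \eqref{l0l2}, put $r=\tau+\bar z_i/\rho$ and $a=\sqrt{2\lambda(\rho+\beta)}/\rho$. Then $Z_i(\tau)$ consists of $\rho r$ if $|r|<a$, of $\rho\beta r/(\rho+\beta)$ if $|r|>a$, and of both values if $|r|=a$. So the extrema in \eqref{maj} and the witnesses are found by inspecting the two endpoints and the breakpoints $r=\pm a$. The same applies whenever $Z_i$ is piecewise monotone with a bounded number of known pieces, as for SCAD, MCP and capped $\ell_1$. For these penalties the work besides the products is $O(m+n)$ per step.
\end{remark}

We use the following bound for OGM-G \cite[Theorem 6.1]{KF21}. If $\phi$ is convex and $\nabla\phi$ is $L_\phi$-Lipschitz, then $N_0$ steps from $v$, each using one gradient, produce $v^+$ with
\begin{equation}\label{ogm}
\|\nabla\phi(v^+)\|^2\le\frac{4L_\phi\,(\phi(v)-\inf\phi)}{(N_0+1)^2}.
\end{equation}

\begin{lemma}\label{lem:inner}
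Assume \eqref{growth}. In Algorithm \ref{alg:inner} and in its gradient variant, after $v$ has been replaced $J$ times,
\begin{equation}\label{dec}
E(v,\bar z)+\frac L2\|v-\bar u\|^2\le E(\bar u,\bar z)-\frac{J\eps_1^2}{4\mu}.
\end{equation}
If $(u,y,z)$ is returned after $J$ replacements, then \eqref{dec} also holds with $u$ in place of $v$, the vector $y$ minimizes $g+\frac\rho2\|\cdot-y-z/\rho\|^2$, and
\begin{gather}
\|\nabla f(\bar u)+2L(u-\bar u)+W^\top z\|\le\eps_1,\qquad\|Wu-y-(z-\bar z)/\rho\|\le\delta_1,\label{res}\\
\cL(u,y,\bar z)+\frac L2\|u-\bar u\|^2\le E(\bar u,\bar z)-\frac{J\eps_1^2}{4\mu}+\frac{\rho\delta_1^2}2.\label{decL}
\end{gather}
\end{lemma}

\begin{proof}
Put $\psi=q+H(W\cdot)$. Then $\psi(\bar u)=E(\bar u,\bar z)$, and $q\ge f+\frac L2\|\cdot-\bar u\|^2$.

Consider one pass of Algorithm \ref{alg:inner}, and let $\Gamma=\phi(v)-\min\phi$. By Lemma \ref{lem:maj}, $\phi$ is $\mu$-strongly convex and we may take $L_\phi=2L+\mu+\rho s^2$. So \eqref{ogm} gives $\|\nabla\phi(v^+)\|^2\le\mu\Gamma$. Strong convexity then gives $\phi(v^+)-\min\phi\le\Gamma/2$, that is, $\phi(v^+)\le\phi(v)-\Gamma/2$. Since $\phi(v)=\psi(v)$, we obtain
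\begin{equation}\label{pass}
\psi(v^+)\le q(v^+)+\hH(Wv^+)\le\psi(v)-\frac{\|\nabla\phi(v^+)\|^2+\mu^2\|v^+-v\|^2}{2\mu}.
\end{equation}
Each replacement therefore lowers $\psi$ by at least $\eps_1^2/(4\mu)$, and the last pass does not raise it. This proves \eqref{dec} for $v$ and for $u$.

On return, $\nabla q(u)+W^\top z=\nabla\phi(u)-\mu(u-v)$, so the test in Step 2 gives the first bound in \eqref{res}. The witness satisfies $\tau=y+(z-\bar z)/\rho$ and
\[
\|Wu-\tau\|\le\|Wu-Wv\|\le s\eps_1/\mu\le\delta_1,
\]
which is the second bound. The minimizing property of $y$ restates $y\in Y(\tau)$. Expanding the quadratic in \eqref{env} around $\tau$, and using $H\le\hH$, $z=\nabla\hH(\tau)$ and convexity, we get
\[
\cL(u,y,\bar z)-f(u)=H(\tau)+\langle z,Wu-\tau\rangle+\frac\rho2\|Wu-\tau\|^2\le\hH(Wu)+\frac{\rho\delta_1^2}2 .
\]
Together with \eqref{pass}, this gives \eqref{decL}.

In the gradient variant, keeping $y$ fixed in \eqref{env} shows that $\psi(v')\le\psi(v)+\langle r,v'-v\rangle+\mu\|v'-v\|^2$ for all $v'$. So each replacement again lowers $\psi$ by at least $\eps_1^2/(4\mu)$. On return $y\in Y(Wu)$ and $\cL(u,y,\bar z)=E(u,\bar z)$, and all the claims follow.
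\end{proof}

\subsection{Complexity for full-row-rank $W$}
Let $\Pi$ be the orthogonal projection onto the range of $W^\top$. Then
\begin{equation}\label{mult}
W^\top z(u)=-\Pi\nabla f(u),\qquad\|W^\top(z(u)-z(u'))\|\le L\|u-u'\| .
\end{equation}
The next lemma shows that a nearly exact multiplier keeps the augmented Lagrangian above the optimal value, up to a small error.

\begin{lemma}\label{lem:below}
Under Assumption \ref{ass:A}, the iterates of Algorithm \ref{alg:outer} satisfy, for every $v\in\R^n$,
\[
E(v,\bar z^k)+\frac L2\|v-u^k\|^2\ge\inf F-\frac{\eps_1^2}L .
\]
\end{lemma}

\begin{proof}
Fix $y$ and put $e=Wv-y$. Since $W(v-W^\dagger e)=y$,
\[
\inf F\le f(v-W^\dagger e)+g(y)\le f(v)+g(y)+\langle z(v),e\rangle+\frac L{2\sigma^2}\|e\|^2 .
\]
By \eqref{mult}, $\sigma\|\bar z^k-z(v)\|\le a:=\eps_1+L\|v-u^k\|$. Hence
\[
\cL(v,y,\bar z^k)\ge\inf F-\frac a\sigma\|e\|+\frac{63L}{2\sigma^2}\|e\|^2\ge\inf F-\frac{a^2}{126L}.
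\]
It remains to use $a^2\le2\eps_1^2+2L^2\|v-u^k\|^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:A} hold and let $\eps^2\le L\Delta$. Algorithm \ref{alg:outer} returns a $\rho$-strong $(\eps,\sigma\eps/L)$-KKT point, with $\rho=64L/\sigma^2$. It uses $O(L\Delta/\eps^2)$ gradients of $f$ and
\[
O\Big(\kappa^{p}\,\frac{L\Delta}{\eps^2}+\kappa\log\Big(2+\frac{\|\nabla f(u^0)\|}{\eps}\Big)\Big)
\]
products. Here $p=3/2$ for coordinatewise $g$, and $p=2$ for arbitrary $g$ with the gradient variant.
\end{theorem}

\begin{proof}
Write $d_k=\|u^{k+1}-u^k\|$ and $E_k=E(u^k,\bar z^k)$, and let $J_k$ count the replacements in the $k$th subproblem. By \eqref{res} and \eqref{mult},
\[
\|W^\top(z^{k+1}-z(u^k))\|=\|\Pi(W^\top z^{k+1}+\nabla f(u^k))\|\le\eps_1+2Ld_k .
\]
Thus $\sigma\|z^{k+1}-\bar z^k\|\le2\eps_1+2Ld_k$, and the second bound in \eqref{res} gives
\begin{equation}\label{feas}
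\|Wu^{k+1}-y^{k+1}\|\le\frac{3\eps_1+2Ld_k}{\rho\sigma}.
\end{equation}
If the algorithm stops, then $Ld_k\le\eps_1$. The right side of \eqref{feas} is then less than $\sigma\eps/L$, and
\begin{equation}\label{stat}
\|\nabla f(u^{k+1})+W^\top z^{k+1}\|\le\eps_1+3Ld_k\le\eps .
\end{equation}
By Lemma \ref{lem:inner} the output is $\rho$-strong, so it has the stated form.

If the algorithm does not stop, then $\eps_1<Ld_k$. By \eqref{mult}, $\sigma\|\bar z^{k+1}-\bar z^k\|\le2\eps_1+Ld_k\le3Ld_k$. With \eqref{feas} this yields
\[
\langle\bar z^{k+1}-\bar z^k,Wu^{k+1}-y^{k+1}\rangle+\frac{\rho\delta_1^2}2\le\frac{16L^2d_k^2}{\rho\sigma^2}=\frac L4d_k^2 .
\]
Hence, by \eqref{decL},
\[
E_{k+1}\le\cL(u^{k+1},y^{k+1},\bar z^{k+1})\le E_k-\frac L4d_k^2-\frac{J_k\eps_1^2}{4\mu}.
\]
Now consider any moment of the $K$th subproblem. Sum the last inequality over $k<K$, apply \eqref{dec} and Lemma \ref{lem:below} to the current $v$, and use $E_0\le F(u^0)$. This gives
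\begin{equation}\label{budget}
\frac L4\sum_{k<K}d_k^2+\frac{\eps_1^2}{4\mu}\sum_{k\le K}J_k\le\Delta+\frac{\eps_1^2}L\le2\Delta .
\end{equation}
So the algorithm terminates after $O(L\Delta/\eps^2)$ subproblems, which contain $O(\mu\Delta/\eps^2)$ passes in total.

For coordinatewise $g$ we have $\mu=L(1+64\kappa)$ and $\rho s^2=64L\kappa^2$, so one pass costs $O(\sqrt\kappa)$ products. In the gradient variant $\mu=L(1+64\kappa^2)$, and one pass costs two products. This gives the first term of the bound.

It remains to count Step 1. The matrix $WW^\top$ has condition number at most $\kappa^2$, so Chebyshev iteration halves the energy-norm error $\|W^\top(z-z(u^k))\|$ with $O(\kappa)$ products. For $k=0$ the initial error is at most $\|\nabla f(u^0)\|$, which gives the second term. For $k\ge1$ it is at most $\eps_1+Ld_{k-1}$. Since $Ld_{k-1}>\eps_1$, the cost is $O(\kappa L^2d_{k-1}^2/\eps_1^2)$. By \eqref{budget}, these costs sum to $O(\kappa L\Delta/\eps^2)$.
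\end{proof}

\begin{remark}
The exponent $3/2$ also covers isotropic penalties $\sum_j p_j(\|y_j\|)$, where the $y_j$ are disjoint blocks and the $p_j$ are nondecreasing. On one block, $H(t)$ equals $h(\|t+\bar z/\rho\|)$ plus a constant, where $h$ is the scalar envelope of $p_j(|\cdot|)$ with zero multiplier. Its slope sets satisfy $Z(0)=\{0\}$ and $Z(r)\subset[0,\infty)$ for $r\ge0$. Apply \eqref{maj} to $h$ with center $\|c+\bar z/\rho\|$. On $[0,\infty)$ the slope $\omega$ is nondecreasing and $\rho$-Lipschitz, with $\omega(0)=0$. So $\widehat h(\|t+\bar z/\rho\|)$ is convex and has a $\rho$-Lipschitz gradient. A scalar witness, placed on the ray through $t+\bar z/\rho$, gives the remaining conclusions of Lemma \ref{lem:maj}. The proofs use nothing else about $\hH$.
\end{remark}

\subsection{Complexity for general $W$}
\begin{theorem}\label{thm:general}
Let $W$ be arbitrary, let $g$ be coordinatewise, and let Assumption \ref{ass:B} hold. Put $K_1=L\Delta/\eps^2\ge1$ and $K_2=s\Delta/(\delta\eps)$. With the choices \eqref{parB}, Algorithm \ref{alg:outer} returns a $\rho$-strong $(\eps,\delta)$-KKT point. It uses $O(K_1)$ gradients of $f$ and $O(K_1+K_2\sqrt{K_1+K_2})$ products. For $\delta=\eps$ and fixed $L,s,\Delta$, the number of products is $O(\eps^{-3})$.
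\end{theorem}

\begin{proof}
Assumption \ref{ass:B} gives
\begin{equation}\label{belowB}
\cL(u,y,0)\ge F(u^0)-\Delta+\frac{2\Delta}{\delta^2}\|Wu-y\|^2 .
\end{equation}
The multiplier never changes, so \eqref{dec} telescopes, and \eqref{budget} holds again. There are $O(K_1)$ subproblems. Since $\mu=L+s\eps/(2\delta)$, there are $O(K_1+K_2)$ passes. Each costs $O(1+s\sqrt{\rho/\mu})=O(1+K_2/\sqrt{K_1+K_2})$ products.

At termination \eqref{stat} holds as before. By \eqref{decL}, the output satisfies $\cL(u,y,0)\le F(u^0)+3\Delta/4$. Then \eqref{belowB} gives $\|Wu-y\|\le\delta$.
\end{proof}

\section{Lower bounds}\label{sec:4}
In this section an algorithm knows $f$ and $g$ completely. It may use randomness and unlimited computation, but it learns about $W$ only through products. In particular it may evaluate proximal maps of $g$ with any step size or metric. All penalties below are Lipschitz, and $\partial$ denotes the Clarke subdifferential. This set contains the limiting subdifferential, so the lower bounds apply to both notions.

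We first reduce the problem to a static property of a chain, and then construct two chains.

\subsection{Hiding a chain}
\begin{definition}
A \emph{template} consists of a matrix $B_0$ with $N$ columns and $\|B_0\|\le2$, a partition of its rows into $M$ blocks of size one or two, and a function $\gamma_i$ for each block. Each $\gamma_i$ is $3$-Lipschitz and vanishes on the ball of radius $6$ about the origin. Each block has a \emph{level} $j\ge1$, and its rows vanish outside columns $j$ and $j+1$. Put $g_0(y)=\sum_i\gamma_i(y_i)$.

For $\nu\ge1$, a \emph{$\nu$-equilibrium} is a triple $(X,y,z)$ with $z_i\in\partial\gamma_i(y_i)$ for all $i$ and
\begin{equation}\label{equil}
\|\nu^{-2}X-\be_1+B_0^\top z\|\le\frac16,\qquad\|B_0X-y-z\|\le\frac\nu4 .
\end{equation}
The template has \emph{depth} $D$ if every $\nu$-equilibrium has $\|y_i\|\ge1$ for some block of level at least $D$. It has \emph{gap} $\Delta_0$ if $g_0(B_0X)-X_1\ge-\Delta_0$ for all $X$.
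\end{definition}

\begin{lemma}\label{lem:hide}
Let a template have depth $D\ge2$ and gap $\Delta_0$. There are a function $f(u)=\frac12\|u-b\|^2$, a sum $g$ of copies of the $\gamma_i$ on disjoint blocks, and a family $\mathcal W$ of matrices $W=[\nu B,\ I]$ with $\|B\|\le3$, such that the following hold.

{\rm(i)} For all $W\in\mathcal W$ and all $u,y$, $\ f(u)+g(y)+\|Wu-y\|^2\ge F(0)-\Delta_0-7M$.

{\rm(ii)} Every randomized algorithm that uses at most $D-2$ products has, for some $W\in\mathcal W$, probability at most $1/4$ of returning the $y$-component of a $(\nu/12,\nu/12)$-KKT point.
\end{lemma}

\begin{proof}
\emph{Construction.} Replace each column by a group of $d$ coordinates. Replace block $i$ by a group of $d$ blocks, each carrying $\gamma_i$, and let $g$ be the sum of all these functions. Mark one member of each group, independently and uniformly at random, except that the mark for column $1$ is fixed. Let $Q$ and $P$ be the isometric embeddings onto the marked columns and the marked blocks. With $u=(x,w)$, put
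\[
B=PB_0Q^\top+G,\qquad Wu=\nu Bx+w,\qquad f(u)=\tfrac12\|x-\nu Q\be_1\|^2+\tfrac12\|w\|^2 .
\]
The functions $f$ and $g$ do not depend on the random marks. The family $\mathcal W$ consists of all such matrices with $\|G\|\le\zeta$. The number $\zeta\le1/(6\nu^2)$ is chosen below, independently of $d$. Throughout, $X=\nu x$.

\emph{Proof of {\rm(i)}.} Put $e=y-BX$ and $\xi=GX$. Then
\[
\tfrac12\|w\|^2+\|Wu-y\|^2=\tfrac12\|w\|^2+\|w-e\|^2\ge\tfrac13\|e\|^2 .
\]
On a marked block, let $a$ be the corresponding block of $B_0Q^\top X$. The Lipschitz bound gives
\[
\gamma(a+\xi_i+e_i)+\tfrac13\|e_i\|^2\ge\gamma(a)-3\|\xi_i\|-\tfrac{27}4\ge\gamma(a)-7-9\|\xi_i\|^2 .
\]
On an unmarked block we use $\gamma(t)\ge-3(\|t\|-6)_+\ge-\|t\|^2/8$, which gives $\gamma(\xi_i+e_i)+\frac13\|e_i\|^2\ge-\frac14\|\xi_i\|^2$. Summing over all blocks,
\[
f(u)+g(y)+\|Wu-y\|^2-F(0)\ge-\Delta_0-7M+\big(\tfrac12\nu^{-2}-9\zeta^2\big)\|X\|^2 .
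\]
The last coefficient is nonnegative, so (i) follows.

\emph{KKT points give equilibria.} At a $(\nu/12,\nu/12)$-KKT point we have $\|w+z\|\le\nu/12$, and hence
\begin{equation}\label{big}
\|\nu^{-2}X-Q\be_1+B^\top z\|\le\frac1{12},\qquad\|BX-y-z\|\le\frac\nu6 .
\end{equation}
On each block $\|z_i\|\le3$, and $z_i=0$ if $\|y_i\|<6$. So $\|z\|\le\|y\|/2$, and
\[
\|z\|\le\tfrac12\|y\|\le\|y+z\|\le3\|X\|+\nu .
\]
Also $\|P^\top z\|\le3\sqrt M$. The first inequality in \eqref{big} now gives
\[
\nu^{-2}\|X\|\le2+6\sqrt M+\zeta(3\|X\|+\nu).
\]
Since $3\zeta\le\nu^{-2}/2$, the norms of $X$, $y$ and $z$ are at most a constant $C$ that depends only on $\nu$ and $M$. Choose $\zeta$ so that also $\zeta C\le1/12$. Applying $Q^\top$ and $P^\top$ to the vectors in \eqref{big} shows that $(Q^\top X,P^\top y,P^\top z)$ is a $\nu$-equilibrium. Therefore
\begin{equation}\label{found}
\|y\|\le C,\quad\text{and}\quad\|y_i\|\ge1\ \text{ on a marked block of level at least }D .
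\end{equation}

\emph{Proof of {\rm(ii)}.} Let $G$ have independent $\mathcal N(0,\eta^2/d)$ entries, where $2\eta(\sqrt{2M}+\sqrt N)=\zeta$. A standard Gaussian $k\times l$ matrix has expected norm at most $\sqrt k+\sqrt l$ \cite[Theorem 7.3.1]{V18}. So $\|G\|\le\zeta$ with probability at least $1/2$.

Put $T=D-2$ and let $d>T$. One product is simulated by one query $Bv$ or $B^\top v$. We may assume that there are exactly $T$ queries, and that each query $v_t$ is a unit vector orthogonal to the earlier queries of the same side. Let $\Pi_t$ project onto the orthogonal complement of the earlier queries of the other side. The part of the $t$th answer outside the range of $\Pi_t$ is determined by the earlier answers. So the algorithm is a function of its random seed and of the projected answers.

Condition on the marks, the seed and the past. The part of $G$ orthogonal to all earlier queries on both sides is still Gaussian with its original law, by rotation invariance and induction on $t$ (compare \cite{SER18}). Hence the $t$th projected answer is Gaussian with covariance $(\eta^2/d)\Pi_t$ and mean
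\[
\Pi_tPB_0Q^\top v_t\qquad\text{or}\qquad\Pi_tQB_0^\top P^\top v_t .
\]
Let $\mathbb P$ be the resulting joint law of the marks, the seed and the projected answers. Define a reference law $\mathbb P_0$ in the same way, except that in the mean of the $t$th answer all blocks of $B_0$ of level above $t$ are set to zero.

Let $v_{T+1}$ be the normalized output $y/\|y\|$, or $0$ if $y=0$. For $1\le t\le T+1$, let $A_t$ be $d$ times the squared norm of $v_t$ on the marked columns of index above $t$, or on the marked blocks of level above $t$, according to the side of $v_t$. Under $\mathbb P_0$, the vector $v_t$ depends on the marks only through columns of index at most $t$ and blocks of level at most $t-1$. The other marks are uniform and independent of $v_t$, so $\mathbb E_0A_t\le1$.

Given the marks, the seed and the past, the two means of the $t$th answer differ by at most $2\sqrt{A_t/d}$. So the likelihood ratio of this answer has conditional second moment at most $\exp(4A_t/\eta^2)$ under $\mathbb P_0$. For constants $C_1,C_2,\dots$, let $\mathcal E_t$ be the event that $A_r\le C_r$ for all $r<t$. Let $\Lambda_t$ be the likelihood ratio of the first $t-1$ answers. Each $A_r$ is determined before the $r$th answer, so successive conditioning gives
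\[
\mathbb E_0\big[\Lambda_t^2\,1_{\mathcal E_t}\big]\le\exp\Big(4\eta^{-2}\sum_{r<t}C_r\Big).
\]
By the Cauchy--Schwarz and Markov inequalities,
\[
\mathbb P\big(\mathcal E_t\cap\{A_t>C_t\}\big)\le\exp\Big(2\eta^{-2}\sum_{r<t}C_r\Big)\,C_t^{-1/2}.
\]
Choose $C_1,\dots,C_{T+1}$ in turn so that each right side is at most $1/(8(T+1))$. These constants depend neither on $d$ nor on the algorithm, and $\mathbb P(A_{T+1}>C_{T+1})\le1/8$.

Finally take $d>C^2C_{T+1}$. If $\|G\|\le\zeta$ and the algorithm succeeds, then \eqref{found} gives $A_{T+1}\ge d/C^2>C_{T+1}$. So, conditionally on $\|G\|\le\zeta$, the success probability is at most $1/4$. It is then at most $1/4$ for some $W\in\mathcal W$.
\end{proof}

\subsection{A coordinatewise chain}
The first chain consists of stages. Each stage is a rod of $\ell$ links, which is pushed at its front until its end meets a wall. A concave hinge then starts to push the next rod. The wall is so far away that the tolerance in \eqref{equil} cannot imitate this motion.

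\begin{lemma}\label{lem:coord}
Let $\ell\ge18$ and $S\ge2$ be integers, and let $\nu=\ell^2$. There is a template with blocks of size one that has depth $(S-1)(\ell+1)$ and satisfies $\Delta_0+7M\le16\nu S$. Each of its functions is either $-(t-6)_+$ or $2(t-c)_+$ with $c\in\{6,\nu\}$.
\end{lemma}

\begin{proof}
The columns are $X_{j,k}$, for $1\le j\le S$ and $0\le k\le\ell$, in lexicographic order. Put $\pi_0=\pi_\ell=1$ and $\pi_k=1/\ell$ otherwise, so that $\sum_k\pi_k\le3$. Write $a_{j,k}=X_{j,k}/\sqrt{\pi_k}$. The rows are as follows.
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
name & range & entry of $B_0X$ & function\\ \hline
link $(j,k)$, in $\ell$ copies & $j\le S$, $1\le k\le\ell$ & $(a_{j,k-1}-a_{j,k})/\ell$ & $2(t-6)_+$\\
wall $j$ & $j\le S$ & $a_{j,\ell}$ & $2(t-\nu)_+$\\
floor $j$ & $j<S$ & $-a_{j+1,0}$ & $2(t-6)_+$\\
relay $j$ & $j<S$ & $a_{j,\ell}+a_{j+1,0}$ & $-(t-6)_+$\\ \hline
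\end{tabular}
\end{center}
The level of a link is the index of its first column. Wall $j$, floor $j$ and relay $j$ have level $j(\ell+1)$. Bound $\|B_0X\|^2$ using $(a\pm a')^2\le2a^2+2a'^2$. The coefficient of $X_{j,k}^2$ is then at most $4$ for $0<k<\ell$, and at most $3+2/\ell$ otherwise. So $\|B_0\|\le2$.

\emph{Gap.} The links of stage $j$ contribute
\[
\sum_k2(a_{j,k-1}-a_{j,k}-6\ell)_+\ge(a_{j,0}-a_{j,\ell}-6\nu)_+\ge(a_{j,0})_+-(a_{j,\ell})_+-6\nu .
\]
Wall $j$ contributes at least $2(a_{j,\ell})_+-2\nu$. The relays and the term $-X_1=-a_{1,0}$ together contribute at least $-\sum_j[(a_{j,0})_++(a_{j,\ell})_+]$. So we may take $\Delta_0=8\nu S$. Since $M\le S(\nu+3)$, we get $\Delta_0+7M\le16\nu S$.

\emph{Depth.} Take a $\nu$-equilibrium, and let $r$ and $e$ be the first and second vectors in \eqref{equil}. The multipliers of the convex hinges lie in $[0,2]$, and those of the relays lie in $[-1,0]$. For $1\le k\le\ell$, let $\theta_{j,k}$ be the average multiplier of the copies of link $(j,k)$. Put
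\[
\theta_{1,0}=1,\qquad\theta_{j+1,0}=z_{{\rm floor}\,j}-z_{{\rm relay}\,j},\qquad\theta_{j,\ell+1}=z_{{\rm wall}\,j}+z_{{\rm relay}\,j},
\]
where $z_{{\rm relay}\,S}=0$. Multiplying coordinate $(j,k)$ of $r$ by $\sqrt{\pi_k}$ gives
\begin{equation}\label{force}
\nu^{-2}\pi_ka_{j,k}+\theta_{j,k+1}-\theta_{j,k}=\sqrt{\pi_k}\,r_{j,k},\qquad0\le k\le\ell .
\end{equation}

We claim that $\theta_{j,0}\ge1$ implies $a_{j,\ell}\ge3\nu/4$. Suppose not, and drop the index $j$. Then $y_{\rm wall}=a_\ell-z_{\rm wall}-e_{\rm wall}<\nu$. So $z_{\rm wall}=0$ and $\theta_{\ell+1}\le0$. Let $i\in\{0,\dots,\ell\}$ be the largest index with $\theta_i\ge1$.

For $i<k\le\ell$ we have $\theta_k<1$. So more than half of the copies of link $k$ have multiplier below $2$, and hence have $y\le6$. Let $e^{(k)}$ be the part of $e$ on the copies of link $k$. One of the copies just found has $|e|\le\sqrt{2/\ell}\,\|e^{(k)}\|$. Its row equals $y+z+e$, so
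\[
a_{k-1}-a_k\le8\ell+\sqrt{2\ell}\,\|e^{(k)}\| .
\]
Summing these inequalities and using $\sum_k\|e^{(k)}\|\le\sqrt\ell\,\nu/4$, we find
\[
a_k\le\frac{3\nu}4+8\nu+\frac{\sqrt2\,\ell\nu}4\le\ell\nu\qquad\text{for }i\le k\le\ell .
\]
Now sum \eqref{force} over $i\le k\le\ell$. This gives
\[
1\le\theta_i-\theta_{\ell+1}\le\frac{3\ell\nu}{\nu^2}+\sqrt3\,\|r\|\le\frac3\ell+\frac{\sqrt3}6<1,
\]
a contradiction. The claim follows.

If $j<S$ and $a_{j,\ell}\ge3\nu/4$, then adding the rows of relay $j$ and floor $j$ gives
\[
y_{{\rm relay}\,j}+y_{{\rm floor}\,j}\ge a_{j,\ell}-2-\frac\nu2\ge\frac\nu4-2>12 .
\]
One of these two entries therefore exceeds $6$. Thus $z_{{\rm relay}\,j}=-1$ or $z_{{\rm floor}\,j}=2$, and in either case $\theta_{j+1,0}\ge1$. By induction this holds for $j=S-1$, which gives the stated depth.
\end{proof}

\subsection{A chain of pairs}
A function of two variables can pass a force on without any long motion.

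\begin{lemma}\label{lem:pair}
For $\nu\ge5$ and $N\ge2$, there is a template with blocks of size two that has depth $N$ and satisfies $\Delta_0+7M\le36N$.
\end{lemma}

\begin{proof}
For $1\le j\le N$, block $j$ has level $j$ and entries $(X_j,X_{j+1})$, where $X_{N+1}=0$. So $\|B_0\|\le\sqrt2$. Every block carries
\[
\gamma(a,a')=\max\big\{-a'-14,\ \min\{0,\,14-2a-a'\}\big\}+(a-15)_+ .
\]
For $a>14$ this equals $-a'-14+(a-15)_+$, and for $a<15$ it is nonincreasing in $a$. It is $\sqrt5$-Lipschitz, and it vanishes on the ball of radius $6$ because $6\sqrt5<14$. Also $\gamma(a,a')\ge a-a'-29$. This lower bound telescopes along the chain and gives $\Delta_0=29N$.

At a $\nu$-equilibrium, write the blocks of $y$ and $z$ as $(y_j,y_j')$ and $(z_j,z_j')$, and put $z_0'=-1$. Then
\[
|\nu^{-2}X_j+z_j+z'_{j-1}|\le\frac16,\qquad|X_j-y_j-z_j|\le\frac\nu4 .
\]
Suppose that $z_{j-1}'=-1$ and $y_j<15$. Then $z_j\le0$, so $5\nu^2/6\le X_j\le15+\nu/4$. This is impossible for $\nu\ge5$. Hence $z_{j-1}'=-1$ implies $y_j\ge15$, and therefore $z_j'=-1$. By induction, $y_N\ge15$.
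\end{proof}

\subsection{Optimality of the algorithms}
\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $L,\sigma,\Delta,\eps>0$ satisfy $\eps^2\le L\Delta$, let $\kappa\ge\kappa_0$, and let $p\in\{3/2,2\}$. There are $f(u)=\frac L2\|u-b\|^2$, a Lipschitz piecewise linear $g$, and a family of matrices $W$ with $\|W\|\le\kappa\sigma$, all satisfying Assumption \ref{ass:A} with $u^0=0$, such that:

{\rm(i)} $g$ is coordinatewise if $p=3/2$, and is a sum over disjoint pairs of coordinates if $p=2$;

{\rm(ii)} every randomized algorithm that uses at most $c_0\kappa^pL\Delta/\eps^2$ products has, for some $W$ in the family, probability at most $1/4$ of returning an $(\eps,\sigma\eps/L)$-KKT point, or even the $y$-component of one.
\end{theorem}

\begin{proof}
Put $\ell=\lfloor\sqrt\kappa/2\rfloor$ and $\nu=\ell^2$. For large $\kappa_0$ we have $\ell\ge18$ and $\kappa/8\le\nu\le\kappa/4$. Let $\Delta'=\nu^2L\Delta/(144\eps^2)$. For $p=3/2$, use Lemma \ref{lem:coord} with $S=\lfloor\Delta'/(16\nu)\rfloor$. For $p=2$, use Lemma \ref{lem:pair} with $N=\lfloor\Delta'/36\rfloor$. In both cases $\Delta_0+7M\le\Delta'$. For suitable $c_0$ and $\kappa_0$, the depth satisfies $D-2\ge c_0\kappa^pL\Delta/\eps^2$.

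Let $f'$, $g'$ and $W'$ be given by Lemma \ref{lem:hide}. Then $W'W'^\top\succeq I$ and $\|W'\|\le4\nu\le\kappa$. With $a=12\eps/(L\nu)$, put
\[
W=\sigma W',\qquad f(u)=La^2f'(u/a),\qquad g(y)=La^2g'(y/(\sigma a)).
\]
A triple $(u,y,z)$ is an $(\eps,\sigma\eps/L)$-KKT point of this problem exactly when $(u/a,\,y/(\sigma a),\,\sigma z/(La))$ is a $(\nu/12,\nu/12)$-KKT point of the unscaled one. So (ii) follows from Lemma \ref{lem:hide}(ii). Since $La^2\Delta'=\Delta$, Lemma \ref{lem:hide}(i) becomes
\begin{equation}\label{pengap}
f(u)+g(y)+\frac L{\sigma^2}\|Wu-y\|^2\ge F(0)-\Delta .
\end{equation}
Taking $y=Wu$ verifies Assumption \ref{ass:A}.
\end{proof}

In these instances $\|\nabla f(0)\|=12\eps$, so the logarithmic term in Theorem \ref{thm:upper} is $O(\kappa)$. The two theorems then agree up to an absolute constant. The coordinatewise bound persists for a standard surrogate of the $\ell_0$ penalty.

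\begin{corollary}\label{cor:capped}
After a change of $c_0$ and $\kappa_0$, the lower bound of Theorem \ref{thm:lower} with $p=3/2$ holds for the problems
\[
\min_u\ \frac L2\|u-\tilde b\|^2+\lambda\sum_i\min\{|(Wu)_i|,R\}
\]
that satisfy Assumption \ref{ass:A}, where $\tilde b$, $\lambda$, $R$ and the starting point are given to the algorithm.
\end{corollary}

\begin{proof}
By scaling, it suffices to transform the unscaled instances built from Lemmas \ref{lem:hide} and \ref{lem:coord}. For a row with function $2(t-c)_+$, put $c_i=c$ and $\chi_i=1$. For a row with function $-(t-6)_+$, put $c_i=6-R$ and $\chi_i=-1$. In both cases
\begin{equation}\label{cap}
g_i(t)=\min\{|t-c_i|,R\}+\chi_it+\text{const}\qquad\text{for }|t|<R-\nu .
\end{equation}
Let $u_c=(0,c)$, so that $Wu_c=c$. Consider the capped problem with $L=\lambda=1$, data $\tilde b=b-W^\top\chi-u_c$, and starting point $-u_c$. Forming $\tilde b$ takes one product.

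Let $(\tilde u,\tilde y,\tilde z)$ be a $(\nu/12,\nu/12)$-KKT point of the capped problem. The triple $(u,y,z)=(\tilde u+u_c,\tilde y+c,\tilde z+\chi)$ has the same two residuals in the original problem. Since $\|z\|\le2\sqrt m$, these residuals bound $\|u\|$ and $\|y\|$ independently of $R$, uniformly over the family. For large $R$, every $y_i$ therefore lies in the range of \eqref{cap}, and so $z\in\partial g(y)$. Thus an algorithm for the capped problem solves the original one with one more product.

A global minimizer of the capped problem gives an exact KKT point, so it also corresponds to a point in the range of \eqref{cap}. So does the starting point. On this range the two objectives differ by a constant. Hence the initial gap of the capped problem is at most that of the original problem.
\end{proof}

\begin{corollary}\label{cor:general}
In the setting of Theorem \ref{thm:general}, let $K_2\ge\kappa_0$. Every randomized algorithm that succeeds with probability above $1/4$ on all instances needs more than $c_0K_2^{3/2}$ products. Hence Theorem \ref{thm:general} is optimal under Assumption \ref{ass:B} whenever $K_1=O(K_2)$.
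\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:lower} with $p=3/2$, with $L'=\eps^2/\Delta\le L$ in place of $L$, and with $\sigma=\delta\eps/\Delta$ and $\kappa=K_2$. Then $\kappa\sigma=s$, $\sigma\eps/L'=\delta$ and $L'/\sigma^2=\Delta/\delta^2$. So \eqref{pengap} is Assumption \ref{ass:B}.
\end{proof}

\section{Concluding remarks}\label{sec:5}
For a transform of full row rank, a nonconvex penalty raises the worst-case number of products by a factor of order $\sqrt\kappa$ if it is coordinatewise, and by a factor of order $\kappa$ in general. An augmented Lagrangian method with exact multipliers attains both bounds. For the $\ell_0$-$\ell_2$ model it returns points that pass the hard thresholding test, without any assumption on the iterates.

Three questions remain open. First, the lower bound with exponent $3/2$ covers the coordinatewise class and the capped $\ell_1$ penalty, and strong points for the penalty \eqref{l0l2} alone may be cheaper. Second, the hard instances have very large dimension and are accessed only through products. They do not restrict methods that factorize a structured $W$, and the complexity in moderate dimension is unknown. Third, Corollary \ref{cor:general} is proved under Assumption \ref{ass:B}. We have not proved it for the smaller class in which $\Delta\ge F(u^0)-\inf f-\inf g$.

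\end{document}
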